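# Sharp Complexity Thresholds for the Calibration Error of Forecasting Algorithms with Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

V'yugin constructed a probabilistic algorithm whose output, with probability close to one, forces calibration error at least $\Delta/4$ on every computable randomized forecaster with level of discreteness $\Delta$. We extend this bound to noncomputable forecasters, which consult an oracle hidden from the generator. It holds for every oracle that is not almost everywhere dominating and computes no sequence $X$ with $K(X^n)-\log\log\log n\to\infty$. The domination condition is necessary, and the triple logarithm is optimal up to an arbitrarily slowly growing computable term. We also find a second sharp threshold, $(1+o(1))\log\log n$, above which the bound fails for every oracle.

*Key words:* Calibration, Randomized rounding, Algorithmic prediction, Kolmogorov complexity, Almost everywhere domination

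## 1 Introduction

A forecaster sees binary outcomes $\omega_1,\dots,\omega_{n-1}$ and states a probability $p_n$ that the next outcome is 1. Calibration, in the sense of Dawid [5], asks these numbers to agree with the observed frequencies: among the days with forecast near 0.3, about three in ten should be rainy.

Oakes [16] observed that each deterministic forecaster is miscalibrated on some sequence, and Belot [1] showed that such sequences are topologically typical. Foster and Vohra [8] achieved calibration by randomization. Kakade and Foster [10] showed that random rounding to a grid of step $\Delta$ is enough for error at most $\Delta$.

The closest predecessor of our work is V'yugin [19, Theorem 2]. He proved that one probabilistic algorithm, with probability close to one, forces error at least $\Delta/4$ on all weakly computable forecasters with level of discreteness $\Delta$. In [18] he treated partial computable forecasters, using outcome-based selection rules. Both constructions run the program of the forecaster. Later lower bounds, such as that of Dagan et al. [4], concern a different quantity: the rate at which the error of an unrestricted randomized forecaster tends to zero.

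We ask how much noncomputable knowledge the forecaster may have before V'yugin's bound fails. The forecaster receives an oracle $A$. The generator has no oracle, so it cannot simulate its opponent. Two resources of $A$ matter: the growth of the functions it computes, and the complexity of the sequences it computes. The first also appears in the study of probabilistic gamblers by Bienvenu, Delle Rose and Steifer [2]. For the second we find two thresholds, $\log\log\log n$ and $\log\log n$, and prove that both are sharp.

Section 2 contains the definitions and a derandomized form of the Kakade–Foster algorithm, which is analysed in Appendix A. In Section 3 we state the main result, Theorem 1, and three theorems on its limits. The generator and the basic forecasters are constructed in Section 4. The oracles that witness sharpness are constructed in Section 5.

## 2 Randomized forecasting with an oracle

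Let $\Xi$ and $\Omega$ be the sets of finite and infinite binary sequences. We write $l(x)$ for length, $\omega^n$ for the first $n$ bits of $\omega$, and $\sqsubseteq$ for the prefix relation. Logarithms are binary, and $K$ is prefix Kolmogorov complexity, always without an oracle. Standard facts on computability and randomness can be found in [7].

A *computable operation* is a machine that reads and prints bits sequentially; its output may be finite. Let $F_1,F_2,\dots$ be an effective list of all such operations. Thus $X\le_T A$ means that $X=F_e(A)$ for some $e$. A *probabilistic algorithm* $(L,F)$ applies $F$ to an input drawn from the uniform measure $L$.

A *randomized forecasting system* assigns a distribution $P_x$ on $[0,1]$ to each $x\in\Xi$. It is *weakly $A$-computable* if $P_x([\frac12,1])$ is an $A$-computable real function of $x$. For a fixed $\omega$, the forecasts $p_i$ are drawn independently from $P_{\omega^{i-1}}$, and $Pr$ denotes their joint law. Let $\Delta_i$ be the infimum of the distances between distinct points of the support of $P_{\omega^{i-1}}$, with $\Delta_i=1$ for a one-point support. The *level of discreteness* on $\omega$ is $\Delta=\liminf_i\Delta_i$.

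Let $I_0,I_1$ be the indicators of $[0,\frac12)$ and $[\frac12,1]$, and put
$$\theta_{n,\nu}=\sum_{i\le n}I_\nu(p_i)(\omega_i-p_i).$$
Call $\omega\in\Omega$ *$A$-resistant* if for every weakly $A$-computable system there is $\nu\in\{0,1\}$ such that, with $Pr$-probability 1,
$$\limsup_{n\to\infty}\frac{|\theta_{n,\nu}|}{n}\ge\frac\Delta4. \tag{1}$$
Theorem 2 of [19] says that $\emptyset$-resistant sequences can be generated with probability at least $1-\epsilon$.

For upper bounds we use a stronger measure. The *total error* on a finite set $J$ of steps is
$$\sum_v\Big|\sum_{i\in J:\ p_i=v}(\omega_i-v)\Big|.$$
It is subadditive over disjoint sets of steps and is at most $|J|$. A deterministic forecaster is *calibrated* on $\omega$ if its total error on the first $n$ steps is $o(n)$.

We call the interval of steps $(2^k,2^{k+1}]$ *block $k$*. For calibration it suffices that the largest total error on an initial part of block $k$ be $o(2^k)$. The next proposition supplies forecasters for a single block.

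**Proposition 1** *Let $d,k$ be positive integers with $r_k=r_k(d)=\lfloor 2^k/(2d^{10})\rfloor\ge1$. One can compute deterministic rational-valued forecasters $f_y$, indexed by keys $y\in\{0,1\}^{r_k}$, with the following property. Say that $y$ fails on a string of $2^k$ outcomes if $f_y$ has total error greater than $7\cdot2^k/d$ on some prefix of it. Then at most $\Lambda=8d^7$ keys fail on any one string.*

Failure is decidable, since all forecasts are rational.

An oracle $A$ is called *dominating* if it is uniformly almost everywhere dominating in the sense of Dobrinen and Simpson [6]. This means that $A$ computes a function $t$ such that, for $L$-almost every $\alpha$, each total $\alpha$-computable function is eventually bounded by $t$. The halting problem $\emptyset'$ is dominating. A *low* oracle, one with $A'\le_T\emptyset'$, is not (see [14, Section 1]). We use two further published results.

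- **(F1)** $A$ is dominating if and only if every sequence Martin-Löf random relative to $A$ is Martin-Löf random relative to $\emptyset'$ (Kjos-Hanssen, Miller and Solomon [14, Corollary 3.3]).
- **(F2)** A $\Pi^0_1(A)$ class of positive measure contains a tail of every sequence Martin-Löf random relative to $A$ (Kučera; see [7]).

## 3 Uniform lower bounds and their limits

Our main result is the following.

**Theorem 1** *For each $\epsilon>0$ there is a probabilistic algorithm $(L,F)$ with the following property. Let $A$ be any oracle that is not dominating and computes no $X\in\Omega$ with*
$$K(X^n)-\log\log\log n\to\infty. \tag{2}$$
*Then, with probability at least $1-\epsilon$, the output of $(L,F)$ is an infinite $A$-resistant sequence.*

The algorithm does not depend on $A$. The case $A=\emptyset$ is V'yugin's theorem. The constant $1/4$ in (1) cannot be increased, as we note in Appendix A.

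Call $A$ *calibrating* if it computes a single deterministic rational-valued forecaster $f$ such that each probabilistic algorithm has probability zero of printing an infinite sequence on which $f$ is not calibrated. For such an oracle, no probabilistic algorithm generates $A$-resistant sequences with positive probability. This does not depend on our convention for one-point supports: adding a second point of probability $2^{-i}$ at step $i$ almost surely changes only finitely many forecasts.

**Theorem 2** *An oracle is calibrating if (a) it is dominating, or (b) it computes a sequence $X$ with $\liminf_n K(X^n)/\log\log n>1$.*

By (a), the first hypothesis of Theorem 1 is necessary. The next theorem shows that the threshold in the second hypothesis is optimal.

**Theorem 3** *For every computable nondecreasing unbounded $g:\mathbb N\to\mathbb N$ there is a low calibrating oracle $A$ such that each $X\le_TA$ satisfies*
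$$K(X^n)\le\log\log\log n+g(n)$$
*for infinitely many $n$.*

The strict inequality in Theorem 2(b) is optimal as well.

**Theorem 4** *There is a low oracle $A$ with $\liminf_nK(A^n)/\log\log n\ge1$ such that, for each $\epsilon>0$, some probabilistic algorithm outputs an infinite $A$-resistant sequence with probability at least $1-\epsilon$.*

Among nondominating oracles, therefore, the lower bound always holds below the first threshold and always fails above the second. Between them both behaviours occur, and Theorems 3 and 4 show that no single complexity threshold separates them. We do not give a criterion for individual oracles in this intermediate range.

For recursively enumerable (r.e.) oracles the answer is exact.

**Corollary 1** *For an r.e. set $A$, $A$-resistant sequences can be generated with probability arbitrarily close to one if and only if $A$ is not dominating.*

*Proof.* One direction is Theorem 2(a). A nondominating r.e. set is Turing incomplete, so by Arslanov's criterion [7] it computes no diagonally nonrecursive function. A sequence whose prefixes have a computable nondecreasing unbounded lower bound on their complexity does compute such a function [13, Theorem 2.3]. Hence no $X\le_TA$ satisfies (2), and Theorem 1 applies. $\triangle$

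The positive case includes all low r.e. sets and, by Binns et al. [3], some high ones.

## 4 Proofs of Theorems 1 and 2

We read $X\in\Omega$ as a table of responses. For $x\in\Xi$, let $X[x]$ be the bit of $X$ whose position has binary expansion $1x$. The first $2^b$ bits of $X$ determine $X[x]$ for all $l(x)<b$.

Say that $\omega$ *obeys* $X$ on $(a,b]$ if $\omega_i=X[\omega^{i-1}]$ for $a<i\le b$. Say that $\omega$ *matches* $X$ if it obeys $X$ on intervals $(a,b]$ with $a\ge1$ and $b/a$ arbitrarily large. The first lemma is the randomized Oakes argument of [19].

**Lemma 1** *If $\omega$ matches every $X\le_TA$, then $\omega$ is $A$-resistant.*

*Proof.* Fix a weakly $A$-computable system. For $l(x)=i-1$, compute a rational number within $2^{-i}$ of $u=P_x([\frac12,1])$. Put $X[x]=1$ if this number is less than $\frac12$, and $X[x]=0$ otherwise. Then $X\le_TA$.

For $x=\omega^{i-1}$ we have
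$$E\big[(I_0(p_i)-I_1(p_i))(\omega_i-p_i)\big]=(1-2u)(\omega_i-\tfrac12)+E|p_i-\tfrac12|. \tag{3}$$
Support points on opposite sides of the threshold are at least $\Delta_i$ apart, so
$$E|p_i-\tfrac12|\ge\min(u,1-u)\Delta_i=(\tfrac12-|u-\tfrac12|)\Delta_i.$$
If $\omega_i=X[x]$, the first term on the right of (3) is at least $|u-\frac12|-2^{1-i}$. In that case (3) is at least $\Delta_i/2-2^{1-i}$. In every case (3) is at least $-\frac12\ge\Delta_i/2-1$. Hence, if $\omega$ obeys $X$ on $(a,b]$,
$$E\theta_{b,0}-E\theta_{b,1}\ge\tfrac12\sum_{i\le b}\Delta_i-a-2.$$
Letting $b/a\to\infty$ gives $\limsup_n|E\theta_{n,\nu}|/n\ge\Delta/4$ for some $\nu$. Since $\theta_{n,\nu}-E\theta_{n,\nu}=o(n)$ almost surely, (1) follows. $\triangle$

The generator will guess the tables, and it must decide how long to wait for a guess. The next lemma adapts Kjos-Hanssen's argument on positive-measure domination [12].

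**Lemma 2** *For each $\epsilon>0$ there is an algorithm using random bits which, with probability at least $1-\epsilon$, produces an infinite sequence of integers $0=a_0<a_1<\cdots$. For each nondominating $A$, almost surely on this event, every total $A$-computable function $t$ satisfies $a_{i+1}\ge t(a_i)$ for infinitely many $i$.*

*Proof.* Let $U$ be a component, of measure at most $\epsilon$, of a universal Martin-Löf test relative to $\emptyset'$. It is generated by a set of strings of the form $\{x:\exists u\,\forall v\,Q(x,u,v)\}$, with $Q$ decidable. For an input $\alpha$, let $T_\alpha(j)$ be the least $s>j$ such that
$$\forall n,u\le j\ \ \exists v\le s\ \ \neg Q(\alpha^n,u,v).$$
This function is nondecreasing, and it is total exactly when $\alpha\notin U$. Put $a_{i+1}=T_\alpha(a_i)$.

Suppose that, for a set of $\alpha\notin U$ of positive measure, $T_\alpha$ is eventually bounded by an $A$-computable function. There are countably many such functions, and they are closed under finite changes. So for one of them, $t$, the class $\{\alpha:\forall j\ T_\alpha(j)\le t(j)\}$ has positive measure. It is a $\Pi^0_1(A)$ class disjoint from $U$. By (F2), every $A$-random sequence has a $\emptyset'$-random tail and is therefore $\emptyset'$-random. By (F1), $A$ is dominating, a contradiction.

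Now suppose that $a_{i+1}<t(a_i)$ for all large $i$, where $t\le_TA$ may be taken nondecreasing. For large $j$ with $a_i\le j<a_{i+1}$,
$$T_\alpha(j)\le a_{i+2}<t(a_{i+1})\le t(t(j)).$$
By the preceding paragraph, this has probability zero. $\triangle$

We call the intervals $(a_i,a_{i+1}]$ *epochs*.

*Proof of Theorem 1.* We combine guessing a simple prefix with a time bound that the oracle cannot dominate, as is done for computable functions in [13, Theorems 2.3 and 5.1]. Put $N(h,k)=2^{2^{h(k+1)}}$.

*Construction.* Having computed $a_{i+1}$, the generator fills the epoch $(a_i,a_{i+1}]$ using fresh random bits. It chooses $h\ge1$ with probability $2^{-h}$. For each interval $(2^{hk},2^{h(k+1)}]$ contained in the epoch, it runs the universal prefix machine with condition $k$ for $a_{i+1}$ steps on an independent random input. If the machine returns a string of length $N(h,k)$, the generator treats this string as a table and obeys it on the interval. All other bits of the epoch are 0.

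Fix $X\le_TA$ and $h$, and write $y_k=X^{N(h,k)}$. We claim that
$$\sum_k2^{-K(y_k|k)}=\infty. \tag{4}$$
Let $J=\lfloor(\log\log n)/h\rfloor$. For $k<J$, the string $y_k$ is a prefix of $X^n$, so $K(y_k|k)\le K(X^n)+c$ with $c$ independent of $k$ and $n$. Therefore
$$\tfrac J2\,2^{-K(X^n)-c}\le\sum_{k\ge\lfloor J/2\rfloor}2^{-K(y_k|k)}.$$
If the series converged, the right side would tend to zero, which gives (2). This proves (4).

Let $\pi_s(y|k)$ be the probability that the prefix machine with condition $k$ returns $y$ within $s$ steps. It is a computable rational number, nondecreasing in $s$, with limit at least $2^{-K(y|k)}$. Let $t(j)$ be the least $s$ such that
$$\sum_{k:\ j\le2^{hk},\ 2^{h(k+1)}\le s}\pi_s(y_k|k)\ge1.$$
By (4), $t$ is total, and it is $A$-computable.

Condition on a sequence of epochs with the property of Lemma 2. Infinitely many epochs satisfy $a_{i+1}\ge t(a_i)$. In each of them, with probability at least $2^{-h}(1-e^{-1})$, the generator chooses $h$ and guesses some $y_k$ correctly. These events are independent, so almost surely infinitely many occur. Then $\omega$ obeys $X$ on an interval with $b/a=2^h$. There are countably many pairs $(X,h)$, and Lemma 1 completes the proof. $\triangle$

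For the upper bounds, put
$$M(z)=\sum_{e\ge1}2^{-e}L\{\alpha:z\sqsubseteq F_e(\alpha)\}.$$
This function is lower semicomputable. For a set of strings of equal length, its *$M$-mass* is the sum of $M$ over the set; this is at most 1. If a sequence of such sets has summable $M$-masses, then the output of any probabilistic algorithm almost surely has a prefix in only finitely many of them.

*Proof of Theorem 2.* (a) Let $t\le_TA$ witness domination. For $e,c\ge1$, modify $F_e$ by keeping its $n$th output bit if this bit appears within $t(n)+c$ steps, and using 0 otherwise. The output law $\mu_{e,c}$ is a probability measure on $\Omega$, uniformly $A$-computable. For almost every $\alpha$ with $F_e(\alpha)$ infinite, the modification changes nothing for some $c$. So it suffices to be calibrated almost surely under the $A$-computable measure
$$\mu=\tfrac12L+\sum_{e,c\ge1}2^{-e-c-1}\mu_{e,c}.$$

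In block $k\ge1$, after outcomes $x$, forecast a multiple of $1/k$ in $[0,1]$ within $1/k$ of $\mu(x1)/\mu(x)$. For a fixed forecast value and a fixed initial part of the block, the deviations of the outcomes from their conditional means form a martingale sum. By Azuma's inequality, it exceeds $2^k/k^2$ in absolute value with probability at most $2\exp(-2^k/(2k^4))$. There are $(k+1)2^k$ such sums. By the Borel–Cantelli lemma, almost surely the total error on every initial part of every late block $k$ is at most $3\cdot2^k/k$.

(b) Suppose that $K(X^n)\ge(1+\eta)\log\log n$ for large $n$, where $\eta>0$. Let $y_i$ be the prefix of $X$ of length $2^{2^i}$. For $i\ge5$ and $2^{i+1}\le k<2^{i+2}$ we have $r_k(i)\ge2^{2^i}$. In such a block $k$, use Proposition 1 with $d=i$ and with key $y_i$ padded by zeros. Before these blocks, forecast $\frac12$.

For $l(y)=2^{2^i}$, let $w(y)$ be the sum, over these $k$, of the $M$-masses of the strings of length $2^{k+1}$ on whose block $k$ the padded key $y$ fails. Proposition 1 gives
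$$\sum_{l(y)=2^{2^i}}w(y)\le2^{i+1}\cdot8i^7.$$
Thus $y\mapsto2^{-i}i^{-9}w(y)$ is lower semicomputable and summable. By the coding theorem it is $O(2^{-K(y)})$. Hence $w(y_i)=O(i^92^{-\eta i})$, which is summable. On the output of any probabilistic algorithm, the key therefore almost surely fails in only finitely many blocks. Since $d\to\infty$, the forecaster is calibrated. $\triangle$

## 5 Proofs of Theorems 3 and 4

Both oracles come from one construction. It is a version of Kumabe's forcing with bushy trees (see Khan and Miller [11]), with the number of successors replaced by a subadditive size. Miller [15] used a related forcing to limit the complexity of all sequences computed by an oracle.

### 5.1 Construction of a low oracle

Suppose that the following data are given effectively for $j\ge1$:

- a nonempty finite set $\Pi_j$;
- a monotone subadditive size $\|\cdot\|$ on its subsets, with $\|\emptyset\|=0$ and with $\|S\|>R$ decidable for integers $R$;
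- an r.e. set $Z_j\subseteq\Pi_j$ with $\|Z_j\|\le1$;
- positive integers $N_j$ and $C_j$.

Put $R_1=1$ and $R_{j+1}=(C_j+1)R_j$. A *node* is a finite sequence $\tau_1\dots\tau_i$ with $\tau_j\in\Pi_j$, and $i$ is its *depth*. We code the elements of each $\Pi_j$ by binary strings of a fixed positive length, so that nodes can serve as inputs to $F_e$.

For a set $B$ of nodes, let $\mathrm{cl}_R(B)$ be the least superset of $B$ that contains $\sigma$ whenever
$$\|\{\tau:\sigma\tau\in\mathrm{cl}_R(B)\}\|>R.$$
It decreases as $R$ grows, and it is uniformly r.e. if $B$ is. It has three properties.

- **(i)** $\mathrm{cl}_{R+R'}(B\cup B')\subseteq\mathrm{cl}_R(B)\cup\mathrm{cl}_{R'}(B')$. Indeed, by subadditivity the right side is closed under the rule for $R+R'$.
- **(ii)** If $\sigma\notin\mathrm{cl}_R(B)$ and $\|S\|>R$, then $\sigma\tau\notin\mathrm{cl}_R(B)$ for some $\tau\in S$. This follows from monotonicity.
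- **(iii)** Every $\sigma\in\mathrm{cl}_R(B')\setminus\mathrm{cl}_R(B)$ has an extension in $B'\setminus\mathrm{cl}_R(B)$. If $\sigma\notin B'$, apply (ii) to the successors that entered $\mathrm{cl}_R(B')$ before $\sigma$, and use induction on the time of entry.

For $\sigma$ of depth $j-1$ and $e\le j$, define the r.e. sets
$$D=\{\rho:l(F_e(\rho))\ge N_j\},\qquad G=\{\tau\in\Pi_j:\sigma\tau\in\mathrm{cl}_{C_jR_j}(D)\}.$$
Call $(\sigma,e)$ *active* if $G$ contains at least half of $\Pi_j$. From (i) we obtain one more property.

- **(iv)** Given $\tau\in G$ and an effective colouring of $D$ with at most $C_j$ colours, one can effectively find a colour class $D'$ with $\sigma\tau\in\mathrm{cl}_{R_j}(D')$.

**Lemma 3** *Assume that every set containing at least half of $\Pi_j$ has size greater than $R_j$. Assume also that an algorithm assigns to each active pair a set $S\subseteq G$ with $\|S\|>R_j$, and r.e. sets $D_\tau\subseteq D$ with $\sigma\tau\in\mathrm{cl}_{R_j}(D_\tau)$ for $\tau\in S$.*

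*Then there is a low $A=\tau_1\tau_2\dots$, with $\tau_j\notin Z_j$ for all $j$, which has the following property. If $F_e(A)$ is infinite, then for infinitely many $j$ the pair $(\tau_1\dots\tau_{j-1},e)$ is active, $\tau_j\in S$, and some initial node of $A$ lies in $D_{\tau_j}$.*

*Proof.* We maintain a node $\sigma$, of depth $j-1$, and an r.e. set $B$ closed under extension, such that $\sigma\notin\mathrm{cl}_{R_j}(B)$. Initially $\sigma$ is empty, and $B$ consists of the nodes having an entry $\tau_i\in Z_i$. Since $\|Z_i\|\le1$, we have $\mathrm{cl}_1(B)=B$.

We visit every $e$ infinitely often, using some $e\le t$ at step $t$. Each step lengthens $\sigma$, so $e\le j$.

*Case 1.* The pair $(\sigma,e)$ is not active. Then $\|\Pi_j\setminus G\|>R_j$. By (ii), choose $\tau\notin G$ with $\sigma\tau\notin\mathrm{cl}_{R_j}(B)$. By (i), $\sigma\tau\notin\mathrm{cl}_{R_{j+1}}(B\cup D)$. Pass to $(\sigma\tau,B\cup D)$.

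*Case 2.* The pair is active. By (ii), choose $\tau\in S$ with $\sigma\tau\notin\mathrm{cl}_{R_j}(B)$. By (iii), extend $\sigma\tau$ to $\rho\in D_\tau\setminus\mathrm{cl}_{R_j}(B)$. Pass to $(\rho,B)$. The invariant persists because the numbers $R_j$ increase.

Let $A$ be the union of these nodes. No initial node of $A$ belongs to any of the sets $B$. Hence $\tau_j\notin Z_j$ for all $j$, and Case 1 forces $l(F_e(A))<N_j$. If $F_e(A)$ is infinite, every visit to $e$ therefore falls under Case 2.

The construction is computable from $\emptyset'$, and each visit to $e$ decides whether $l(F_e(A))\ge N_j$. Apply this to the operation that prints $000\dots$ if a given oracle computation halts, and prints nothing otherwise. It follows that $A'\le_T\emptyset'$. $\triangle$

### 5.2 The lower threshold

The forecaster of Theorem 3 lets its key depend on all past outcomes. A wrong guess by the generator then changes the keys it must guess later.

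Fix $d$ and integers $a<b$. A *$(d,a,b)$-plan* $\tau$ assigns a key $\tau(x)\in\{0,1\}^{r_k}$ to each $x\in\{0,1\}^{2^k}$, for $a\le k<b$. We call $(x,y)\in\{0,1\}^{2^k}\times\{0,1\}^{r_k}$ a *pair of level $k$*.

For $z\in\{0,1\}^{2^b}$, let $H(z)$ consist of the pairs $(z^{2^k},y)$ such that $y$ fails on block $k$ of $z$. It has at most $\Lambda$ pairs of level $k$, and these are determined by $z^{2^{k+1}}$. Say that $z$ *breaks* $\tau$ if $\tau(x)=y$ for some $(x,y)\in H(z)$.

For a set $S$ of plans, consider the measures on $S$ under which each $z$ breaks a set of mass at most 1. Let $\mathrm{pk}(S)$ be the supremum of their total masses. This function is monotone and subadditive, and it is the value of an explicit linear program.

The next lemma is the source of the triple logarithm. Its second step resembles the lower bounds for pointer chasing in communication complexity.

**Lemma 4** *Let $d,a,W$ be positive integers with*
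$$2^{r_a/2}\ge12\Lambda W. \tag{5}$$
*There is a constant $c$ such that the following holds for all large $n$, with $b=\lceil\sqrt n\rceil$ and $s=\lceil c\log\log n\rceil$. If a set containing at least half of the $(d,a,b)$-plans is coloured with at most $2^n$ colours, then some union $S$ of at most $s$ colour classes has $\mathrm{pk}(S)\ge W$.*

*Proof.* Put $c_0=32d^{10}$ and $c=4\Lambda c_0W$. Let $\mu$ be uniform on the coloured set. Draw $s$ colour classes independently according to their $\mu$-masses. Let $\mu_t$ be uniform on the $t$th class, and let $\bar\mu=s^{-1}\sum_t\mu_t$.

For a pair $p=(x,y)$ of level $k$, put $w_t(p)=\mu_t\{\tau:\tau(x)=y\}$. These variables lie in $[0,1]$, are independent for different $t$, and satisfy
$$Ew_t(p)=\mu\{\tau:\tau(x)=y\}\le2^{1-r_k}. \tag{6}$$

*Step 1.* With probability greater than $\frac12$, every pair $p$ of every level $k$ satisfies
$$\frac1s\sum_tw_t(p)\le\frac{c_0}s+3\cdot2^{-r_k/2}. \tag{7}$$
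To see this, let $\lambda=2^{r_k/2}\ge2$. By convexity and (6),
$$E\lambda^{w_t(p)}\le1+2/\lambda\le\lambda^{3/\lambda}.$$
By Markov's inequality, (7) fails with probability at most $\lambda^{-c_0}$. This is at most $2^{-4\cdot2^k}$, because $r_k\ge2^k/(4d^{10})$. There are at most $2^{2\cdot2^k}$ pairs of level $k$, and $\sum_k2^{-2\cdot2^k}<\frac12$.

*Step 2.* Call a level *high* if $r_k\ge7\log n$. At most $\log\log n+O(1)$ levels are not high. Call a pair *$t$-heavy* if its level is high and $w_t(p)>1/n$. We claim that, with probability tending to 1:

(∗) no $H(z)$ contains a $t$-heavy pair and a $t'$-heavy pair of different levels with $t\ne t'$.

Fix $t\ne t'$, and consider the case in which the $t'$-heavy pair has the greater level. With probability at least $1-2^{-n}$, the $t'$th class has $\mu$-mass at least $2^{-2n}$. Condition on such a class. The relative entropy of $\mu_{t'}$ with respect to the uniform law on all plans is then at most $2n+1$. The uniform law is a product, so the relative entropies of the coordinates $\tau(x)$ sum to at most $2n+1$.

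If $x$ occurs in a $t'$-heavy pair, the law of $\tau(x)$ is at total variation distance at least $1/n-n^{-7}\ge1/(2n)$ from uniform. By Pinsker's inequality, its relative entropy is at least $1/(2n^2)$. There are therefore at most $6n^3$ such $x$, and at most $6n^4$ pairs are $t'$-heavy.

A pair in $H(z)$ determines all pairs of smaller level in $H(z)$, and there are at most $\Lambda b\le n$ of these. This leaves at most $6n^5$ candidates for the $t$-heavy pair. By independence and (6), each candidate is $t$-heavy with probability at most $2n^{-6}$. Thus (∗) fails with probability at most $s^2(2^{-n}+12/n)$, which tends to zero.

*Step 3.* Fix a sample satisfying (7) and (∗), and fix $z$. Consider the couples $(t,k)$ for which $H(z)$ contains a $t$-heavy pair of level $k$. By (∗), any two of them agree in a coordinate. Hence they all have the same $t$, or they all have the same $k$. So there are $t^*$ and $k^*$ such that $w_t(p)\le1/n$ whenever $t\ne t^*$ and $p\in H(z)$ has a high level other than $k^*$.

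Apply (7) at level $k^*$ and at the levels that are not high. For the remaining levels, count the whole mass $1/s$ of component $t^*$, and use the bound $1/n$ for the other components. Since $r_{k+1}\ge2r_k$ and $r_a\ge2$, we have $\sum_{k\ge a}2^{-r_k/2}\le2\cdot2^{-r_a/2}$. Consequently
$$\bar\mu\{\tau:z\text{ breaks }\tau\}\le\frac{\Lambda c_0(\log\log n+O(1))}s+6\Lambda2^{-r_a/2}+\frac1s+\frac{\Lambda b}n.$$
By (5) and the choice of $c$, this is at most $\frac1{4W}+\frac1{2W}+o(1)$, uniformly in $z$ and in the colouring. For large $n$ it is at most $1/W$. The measure $W\bar\mu$ then proves the lemma. $\triangle$

*Proof of Theorem 3.* Let $\Pi_j$ be the set of $(j,k_j,k_{j+1})$-plans, and put
$$\|S\|=2^{-j}\mathrm{pk}(S),\qquad C_j=2^{N_j},\qquad W_j=2^{j+1}R_j,\qquad k_{j+1}=\lceil\sqrt{N_j}\rceil.$$
Choose $k_1$ so that (5) holds for $(d,a,W)=(1,k_1,W_1)$. Inductively, search for $N_j$ and $s_j$ such that:

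1. $k_{j+1}>k_j$, and the conclusion of Lemma 4 holds for $(d,a,W,n,s)=(j,k_j,W_j,N_j,s_j)$;
2. condition (5) holds for $(j+1,k_{j+1},W_{j+1})$;
3. $\log s_j+\sum_{i<j}\log|\Pi_i|+j<\log\log\log N_j+g(N_j)$.

These conditions can be verified effectively. They hold for all large $N_j$, with $s_j$ as in Lemma 4. For condition 2, note that $r_{k_{j+1}}(j+1)$ has order $2^{\sqrt{N_j}}$, whereas $\log W_{j+1}=N_j+O(1)$ for fixed $j$. For condition 3, use $g\to\infty$. So the search terminates.

Let $Z_j$ consist of the plans $\tau$ for which the strings breaking $\tau$ have $M$-mass greater than $2^{-j}$. This set is r.e. If a measure $\gamma$ on $Z_j$ is admissible in the definition of $\mathrm{pk}$, then
$$2^{-j}\gamma(Z_j)\le\sum_zM(z)\,\gamma\{\tau:z\text{ breaks }\tau\}\le1.$$
Hence $\|Z_j\|\le1$. Lemma 4 with one colour gives the first assumption of Lemma 3.

For an active pair $(\sigma,e)$, colour $\rho\in D$ by the first $N_j$ bits of $F_e(\rho)$. Enumerate $G$ until at least half of $\Pi_j$ has appeared. Use (iv) to give each enumerated $\tau$ a colour, and let $D_\tau$ be the corresponding class. By condition 1, we can find a list of at most $s_j$ colours whose plans form a set $S$ with $\|S\|\ge2R_j$. The list is computed from $(j,\sigma,e)$ without an oracle.

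Take $A=\tau_1\tau_2\dots$ from Lemma 3. If $X=F_e(A)$ is infinite, then for infinitely many $j$ the string $X^{N_j}$ belongs to the list for $(j,\tau_1\dots\tau_{j-1},e)$. Describing these data and the position in the list gives
$$K(X^{N_j})\le\log s_j+\sum_{i<j}\log|\Pi_i|+O(\log j).$$
For large $j$, condition 3 yields the required complexity bound.

Finally, in block $k$ with $k_j\le k<k_{j+1}$, use Proposition 1 with $d=j$ and key $\tau_j(\omega^{2^k})$. Before block $k_1$, forecast $\frac12$. Since $\tau_j\notin Z_j$, the output of any probabilistic algorithm almost surely breaks only finitely many $\tau_j$. In all later blocks the total error on each initial part is at most $7\cdot2^k/j$. Thus $A$ is calibrating. $\triangle$

### 5.3 The upper threshold

*Proof of Theorem 4.* Here we leave the generator enough time to try every candidate in the sets $S$ of Lemma 3.

Start with $m_0=1$ and $U_0=0$. Let $q_j$ be the least positive integer with $2^{q_j}\ge j^2R_j2^{U_{j-1}}$, and put
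$$u_j=(j+1)q_j+2,\qquad U_j=U_{j-1}+u_j,\qquad m_j=m_{j-1}2^{2^{u_j}},$$
$$N_j=2^{m_j},\qquad C_j=2^{m_j2^{m_{j-1}}}.$$
Take
$$\Pi_j=\{0,1\}^{u_j},\qquad\|S\|=2^{-jq_j}|S|,\qquad Z_j=\{\tau\in\Pi_j:K(\tau)<jq_j\},$$
with each string serving as its own code. Then $\|Z_j\|\le1$, and half of $\Pi_j$ has size at least $2R_j$. For an active pair, let $S$ consist of the first $2R_j2^{jq_j}$ elements enumerated in $G$.

The sets $D_\tau$ are defined by the following *procedure $j$*, which uses no oracle. It maintains extensions $z_x$ of all strings $x\in\{0,1\}^{m_{j-1}}$, of a common length $a$. Initially $z_x=x$. It enumerates the active pairs $(\sigma,e)$ with $\sigma$ of depth $j-1$. For each such pair, and each $\tau\in S$ in turn, it does the following.

1. Colour $\rho\in D$ by the family obtained by extending every $z_x$ to length $2^ja$ while obeying the table $F_e(\rho)$.
2. Find by (iv) a colour class $D_\tau$ with $\sigma\tau\in\mathrm{cl}_{R_j}(D_\tau)$.
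3. Replace the family $(z_x)$ by that colour.

The number of triples $(\sigma,e,\tau)$ is at most
$$2^{U_{j-1}}\cdot j\cdot2R_j2^{jq_j}\le2^{u_j}/j.$$
Hence the common length never exceeds $m_j$. So $N_j$ bits of each table suffice, and there are at most $C_j$ colours, as (iv) requires.

Take $A$ from Lemma 3. For each $X\le_TA$ there are infinitely many $j$ such that procedure $j$ eventually makes all $z_x$ obey $X$ on some interval $(a,2^ja]$.

The generator uses the epochs of Lemma 2. If $(m_{j-1},m_j]$ lies in the epoch $(a_i,a_{i+1}]$, it runs procedure $j$ for $a_{i+1}$ steps and extends its current output $x$, of length $m_{j-1}$, to $z_x$. All other bits are 0.

Fix $X\le_TA$. Given $n$, the oracle $A$ can search for $j\ge n$ with $m_{j-1}\ge n$, together with a time $t(n)\ge m_j$ by which procedure $j$ has made all $z_x$ obey $X$ on some $(a,2^ja]$. Since $A$ is low, Lemma 2 applies to $t$. So, almost surely on the event that all epochs are defined, the output matches every $X\le_TA$. By Lemma 1 it is $A$-resistant.

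It remains to estimate $K(A^n)$. For $j\ge2$ we have $R_j\ge C_{j-1}\ge2^{m_{j-1}}$, whence $m_{j-1}\le q_j\le u_j$. Therefore
$$\log\log C_j=2^{u_j}+\log m_{j-1}+m_{j-1}=O(2^{u_j}).$$
Moreover,
$$q_{j+1}\le q_j+u_j+\log C_j+3,\qquad U_{j+1}\le(j+3)q_{j+1}+2.$$
It follows that $\log\log U_{j+1}\le u_j+O(1)$. For $U_j\le n<U_{j+1}$, the string $A^n$ determines $\tau_j$, and $\tau_j\notin Z_j$. Hence
$$K(A^n)\ge jq_j-O(1)=(1-o(1))u_j\ge(1-o(1))\log\log n.\qquad\triangle$$

## A Proof of Proposition 1: rounding with a key

We first recall the algorithm of Kakade and Foster [10], in the defensive forecasting form of [17] and [19, Appendix A]. For $v\in V=\{0,\frac1d,\dots,1\}$, let
$$w_v(q)=\max(0,1-d|q-v|),\qquad\mu_m(v)=\sum_{i\le m}w_v(q_i)(\omega_i-q_i).$$
To choose $q_i$, consider $\varphi(q)=\sum_vw_v(q)\mu_{i-1}(v)$. Take $q_i=0$ if $\varphi(0)\le0$. Otherwise take $q_i=1$ if $\varphi(1)\ge0$, and the least root of $\varphi$ in the remaining case.

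The number $q_i$ is rational and is computed from the past outcomes alone. Since $\varphi(q_i)(\omega_i-q_i)\le0$, expanding the squares gives $\sum_v\mu_m(v)^2\le m$. Thus
$$\sum_v|\mu_m(v)|\le\sqrt{(d+1)m}. \tag{A.1}$$
For each $q$, at most two of the numbers $w_v(q)(q-v)$ are nonzero. They are opposite, and have absolute value $w(1-w)/d\le1/(4d)$ for some $w\in[0,1]$. Therefore
$$\sum_v\Big|\sum_{i\le m}w_v(q_i)(\omega_i-v)\Big|\le\sqrt{(d+1)m}+\frac m{2d}. \tag{A.2}$$

The same observation shows that the constant in (1) is optimal. The system that forecasts $v$ with probability $w_v(q_i)$ has $\Delta\ge1/d$. By (A.1), it satisfies $|E\theta_{m,\nu}|\le\sqrt{(d+1)m}+m/(4d)$ on every sequence. So almost surely the left side of (1) is at most $\Delta/4$.

We now replace the random choices by a codeword, using the arguments behind the Gilbert–Varshamov and Johnson bounds (see [9]). Put $n=2^k$ and $\beta=1/(2d^5)$. By Hoeffding's inequality, the fraction of words in $\{0,\dots,d-1\}^n$ that agree with a given word in more than $(1/d+\beta)n$ places is at most $e^{-2\beta^2n}\le2^{-r_k}$. We can therefore greedily choose words $c(y)$, for $y\in\{0,1\}^{r_k}$, any two of which agree in at most $(1/d+\beta)n$ places.

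At step $i$, a digit $c$ *gives* the grid point obtained by rounding $q_i$ up if $c/d$ is less than the fractional part of $dq_i$, and down otherwise. The forecaster $f_y$ announces the point given by $c_i(y)$. Let $w'_i(v)$ be the fraction of digits that give $v$. Then
$$\sum_v|w'_i(v)-w_v(q_i)|\le2/d. \tag{A.3}$$

Fix the outcomes. Define vectors in $\mathbb R^{nd}$ by $u_y(i,c)=\mathbf 1[c_i(y)=c]-1/d$. They satisfy $|u_y|^2\le n$, and $\langle u_y,u_{y'}\rangle\le\beta n$ for $y\ne y'$. For each $v\in V$, each checkpoint $m=\lfloor jn/d\rfloor$ with $1\le j\le d$, and each sign, define
$$\xi(i,c)=\pm\mathbf 1[i\le m]\,\big(\mathbf 1[c\text{ gives }v\text{ at step }i]-w'_i(v)\big)(\omega_i-v).$$
Then $|\xi|^2\le nd$. Also $\sum_c\xi(i,c)=0$, so $\langle\xi,u_y\rangle=\sum_i\xi(i,c_i(y))$.

Suppose that $N$ keys satisfy $\langle\xi,u_y\rangle\ge n/d^2$. The Cauchy–Schwarz inequality, applied to the sum of their vectors, gives
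$$N^2n^2/d^4\le nd\,(Nn+N^2\beta n).$$
Hence $N\le2d^5$. There are at most $4d^2$ vectors $\xi$, so all but $8d^7$ keys satisfy $\langle\xi,u_y\rangle<n/d^2$ for every $\xi$.

For such a key, (A.2) and (A.3) bound the total error at each checkpoint by
$$\frac{(d+1)n}{d^2}+\frac{2n}d+\sqrt{(d+1)n}+\frac n{2d}\le\frac{6n}d,$$
where we used $n\ge2d^{10}$. Every time is at most $n/d$ steps after a checkpoint or after time 0. The total error on every prefix is thus at most $7n/d$. $\triangle$
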